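\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\oc}{\mathsf{ocLTL}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Dep}{\mathrm{Dep}}
\newcommand{\Cmp}{\mathrm{Cmp}}
\newcommand{\Suc}{\mathrm{Suc}}

\begin{document}
\title{ocLTL Modulo Lindenbaum-Tarski Algebras:\\ Which Connectives Can Be Added}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asor's $\oc$ synthesizes programs whose inputs and outputs are formulas,
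provided that only Boolean operations are applied to these formulas. We
determine how far this restriction can be lifted. Let $L$ extend classical
propositional logic by finitely many connectives and be closed under
substitution and replacement of equivalents. Take as data domain its
Lindenbaum-Tarski algebra on infinitely many variables, with all its connectives.
We prove that realizability is decidable iff this algebra is
$\omega$-categorical, iff $L$ is the logic of a finite algebra and its
subdirectly irreducible algebras have linearly ordered congruences. In all
other cases realizability is undecidable already for quantifier-free safety
specifications with lookback one. We also show that over the Boolean algebra of
future-time LTL formulas, adding any one non-Boolean LTL-definable connective
makes realizability undecidable.
\end{abstract}

\section{Introduction}

LTL realizability with bounded lookback is decidable over effectively presented
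$\omega$-categorical structures \cite{Asor26}. The motivating data domain in
\cite{Asor26} is the Lindenbaum-Tarski algebra (LTA) of a logic: the program
receives formulas as commands, tests them, and emits formulas. The LTA is
regarded there as a pure Boolean algebra, which is atomless and hence
$\omega$-categorical. A specification may therefore say ``the output entails the
input $x$'', but it cannot say ``the output entails $\Box x$'' or ``the output
entails that $x$ holds infinitely often''.

We ask which connectives can be put back, and give a complete answer for
classical propositional logics with finitely many additional connectives
(Theorem~\ref{thm:main}). The connectives need not be normal or monotone. The
answer yields new data domains, such as the formulas of LTL+P on traces of a fixed
bounded length, with all temporal connectives. It also shows that for these
algebras no method can decide more than $\omega$-categoricity does. Finiteness of
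the logic is not enough. Realizability is undecidable for S5, which has only
finitely many inequivalent formulas in any finite set of variables, and even for
the modal logic of one three-point frame. The main tool in both directions is a
graph that records which atoms of a finite algebra influence which others.

\section{Preliminaries}

The definition of $\oc(\M)$ in \cite{Asor26} makes sense for any structure $\M$.
There are $s$ input and $s$ output streams with values in $\M$, and a lookback
$\ell$. A specification is an LTL+P formula whose atoms, the \emph{data
formulas}, are first-order formulas about the stream values at times
$t-\ell,\dots,t$. Data formulas are false for $t<\ell$. A specification is
\emph{realizable} if some causal function from inputs to outputs satisfies it on
all inputs. Unless said otherwise, $s$ and $\ell$ are part of the specification.

By the Ryll-Nardzewski theorem \cite{Hodges93}, a countable $\M$ is
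$\omega$-categorical iff $\mathrm{Aut}(\M)$ has finitely many orbits on
$k$-tuples for every $k$. The orbits are then the complete types, and only finitely
many relations of each arity are definable without parameters.

\begin{thm}[Asor \cite{Asor26}]\label{thm:asor}
Let $\M$ be $\omega$-categorical with a computable domain. Suppose that one can
\begin{enumerate}
\item decide whether a given tuple satisfies a given first-order formula,
\item decide whether two given tuples lie in the same orbit, and
\item compute from $k$ a finite list of $k$-tuples that meets every orbit.
\end{enumerate}
Then $\oc(\M)$ realizability is decidable, and a computable program can be
synthesized from every realizable specification.
\end{thm}

\begin{rem}
The three conditions spell out the effectiveness needed to build the finite game
on types of \cite{Asor26} and to find witnesses by search. In the propositional
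encoding of that game, the constraints on output types should be required at every
step up to which the assumptions have held. Otherwise the system could falsify the
assumptions by declaring two output types at once.
\end{rem}

\begin{defn}[Logic]
Fix variables $p_1,p_2,\dots$, the Boolean connectives, and finitely many further
connectives of finite arity. A \emph{logic} is a consistent set $L$ of formulas
that contains the tautologies and is closed under modus ponens, substitution, and
replacement of provable equivalents. An \emph{algebra} is a Boolean algebra with
an operation for each further connective. It is an \emph{$L$-algebra} if all
formulas of $L$ evaluate to $1$ in it. We write $\F_L$, or just $\F$, for the
algebra of formulas modulo $L$-equivalence, and $\F(m)$ for the subalgebra
generated by $p_1,\dots,p_m$.
\end{defn}

The $L$-algebras form a variety, in which $\F$ and $\F(m)$ are free. In particular
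every finite $L$-algebra is a quotient of $\F$. We write $\oplus$ for symmetric
difference. Tuples $\bar u,\bar v$ \emph{agree outside} $c$ if
$u_i\oplus v_i\le c$ for all $i$.

\begin{defn}[Dependence graph]
For atoms $a,b$ of a finite algebra $A$, write $a\to b$ if there are a connective
$\theta$ and tuples $\bar u,\bar v$ that agree outside $b$ with
$a\le\theta(\bar u)\oplus\theta(\bar v)$. We say that $a$ \emph{reaches} $b$ if
there is a path of length $\ge0$ from $a$ to $b$. A \emph{cluster} is a class of
mutually reachable atoms. An element $e$ is \emph{closed} if $a\le e$ and $a\to b$
imply $b\le e$. For an atom or cluster $y$, let $e_y$ be the join of the atoms that
it reaches. A \emph{root} is an atom $a$ with $e_a=1$, and $A$ is \emph{rooted} if
it has a root.
\end{defn}

For the algebra of subsets of a finite Kripke frame, $\to$ is the accessibility
relation. In general, changing $\bar u$ into $\bar v$ one atom at a time shows:
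\begin{equation}\label{eq:hybrid}
\text{if $\bar u,\bar v$ agree outside $c$ and
$a\le\theta(\bar u)\oplus\theta(\bar v)$, then $a\to b$ for some atom $b\le c$.}
\end{equation}

\begin{prop}[Quotients]\label{prop:quot}
The congruences of a finite algebra $A$ are exactly the relations
$x\wedge e=x'\wedge e$ with $e$ closed. The dependence graph of the corresponding
quotient $A|e$ is the subgraph induced by the atoms below $e$.
\end{prop}

\begin{proof}
Every Boolean congruence has this form for a unique $e$. If $e$ is closed then the
relation respects each $\theta$, by (\ref{eq:hybrid}) with $c=\neg e$. If an edge
leaves $e$ then its witnesses $\bar u,\bar v$ show that it does not. Finally,
identify $A|e$ with $\{x\mid x\le e\}$. Witnesses for an edge below $e$ remain
witnesses after meeting with $e$, and witnesses in $A|e$ are witnesses in $A$.
\end{proof}

Thus $A$ is rooted iff it has a largest closed element other than $1$, i.e.\ iff it
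is subdirectly irreducible. That element is the complement of the cluster of roots.
Every finite algebra embeds in the product of its rooted quotients $A|e_a$.

\section{$\oc(\F_L)$}

\begin{defn}
$L$ is \emph{tabular} if it is the set of formulas valid in a single finite
algebra. It is \emph{linear} if in every finite rooted $L$-algebra, of any two atoms
one reaches the other. Equivalently, the congruences of every finite subdirectly
irreducible $L$-algebra form a chain.
\end{defn}

\begin{thm}[Classification]\label{thm:main}
For every logic $L$ the following are equivalent:
\begin{enumerate}
\item $\oc(\F_L)$ realizability is decidable.
\item $\F_L$ is $\omega$-categorical.
\item $L$ is tabular and linear.
\end{enumerate}
If they hold, computable programs can be synthesized. If they fail, there is a fixed
$s$ such that realizability with $s$ streams and $\ell=1$ is undecidable for
conjunctions of formulas $\X^i\delta$ and $\X^i\G\delta$ with $\delta$
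quantifier-free.
\end{thm}

No effectiveness assumption on $L$ is made. Section~\ref{sec:undec} treats the case
where condition 3 fails, and Section~\ref{sec:cat} the case where it holds.

\section{Undecidability}\label{sec:undec}

In this section $\B$ is any algebra with $0\ne1$.

\subsection{Counters}

Let $\Phi(S,v)$ be a parameter-free first-order formula, where $v$ is a tuple of
variables and $S$ is a new relation symbol of the same arity that occurs only
positively. Its \emph{stages} are $S_0=\emptyset$ and
$S_{n+1}=\{v\mid\B\models\Phi(S_n,v)\}$. They form an increasing chain. The
\emph{rank} $|v|$ is the least $n$ with $v\in S_n$, or $\infty$ if there is none.
Call $\Phi$ an \emph{unbounded induction} if arbitrarily large finite ranks occur.
Then every rank $n\ge1$ occurs, since the stages are constant after the first
repetition.

The next proposition is Moschovakis' stage comparison \cite{Mos74}, played as a
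game.

\begin{prop}\label{prop:counter}
If $\B$ has an unbounded induction, then $\B$ is not $\omega$-categorical and
$\oc(\B)$ realizability is undecidable, under the restrictions listed in
Theorem~\ref{thm:main}.
\end{prop}

\begin{proof}
The stages are infinitely many definable relations of one arity, which gives the
first claim.

Put $\Phi$ in negation normal form and recall its evaluation game. The verifier
resolves $\vee$ and $\exists$, the falsifier resolves $\wedge$ and $\forall$, and a
literal without $S$ decides the winner. We build two games from it.

In $\Cmp(v,w)$ one player, the claimant, asserts $|v|\le|w|$ and acts as verifier of
$\Phi(S,v)$. If play arrives at $S(u)$, it continues with $\Cmp(w,u)$ and the other
player becomes the claimant. Suppose $n=\min(|v|,|w|)$ is finite. Then the player
who is right about the assertion can force a win in finitely many moves:
\begin{itemize}
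\item If $|v|=n\le|w|$ then $\Phi(S_{n-1},v)$ holds. So the claimant can win or
arrive at $S(u)$ with $|u|<n$. The opponent's new assertion $|w|\le|u|$ is false,
and the minimum has dropped.
\item If $|w|=n<|v|$ then $\Phi(S_{n-1},v)$ fails. So the falsifier can win or
arrive at $S(u)$ with $|u|\ge n$. This player's new assertion $|w|\le|u|$ is true,
and we are in the first case with the same minimum.
\end{itemize}

In $\Suc(v,w)$ the system asserts $|w|=|v|+1$. The environment either (a) plays
$\Cmp(w,v)$ as claimant, or (b) lets the system verify $\Phi(S,w)$, where on arrival
at $S(u)$ the system becomes the claimant in $\Cmp(u,v)$. Suppose one of the two
ranks is finite. If $|w|\le|v|$, the environment wins by (a). Otherwise $|v|=n$ is
finite and the system wins (a). It wins (b) if $\Phi(S_n,w)$ holds, i.e.\ if
$|w|=n+1$, and the environment wins (b) if not. So again the player who is right can
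force a win in finitely many moves.

Fix a counter machine for which it is undecidable whether it halts when started with
a given number in its first counter \cite{Minsky67}. Store a counter value $c$ as a
tuple of rank $c+1$. The system runs the machine. It supplies initial tuples of rank
$1$, announces the result of each zero test, and supplies a new tuple for each
increment and decrement. Each time, the environment either accepts or challenges.
Having rank $1$ is the first-order property $\Phi(\emptyset,v)$, so the first two
kinds of assertion are challenged by an evaluation game. The last kind is challenged
by $\Suc$. A challenge ends the simulation. The system loses if it loses a challenge
or the machine halts, and wins all other plays.

If the machine does not halt, the system wins by making only true assertions. If it
halts, the environment wins by accepting true assertions and challenging the first
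false one. All accepted tuples then have finite rank, as the analysis of $\Suc$
requires.

This game has a finite control and finitely many registers over $\B$. Let the output
streams hold the registers and the control state, the latter written with $0$ and
$1$. One move takes one time step, and a won challenge leads to an idle state. A
move of the environment is read from the first input: its value if an element is to
be chosen, and whether it is $0$ if the choice is binary. Let $\delta_0$ say that the
control state is initial. Let $\delta$ say that the current outputs arise from the
previous ones by a legal move, that this is the move given by the input if it is the
environment's turn, and that the system has not lost. Both are quantifier-free, and
$\X\delta_0\wedge\X\X\G\delta$ is realizable iff the system wins.

To load the starting number, begin with a loop that polls one more output stream and
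increments the first counter as long as that stream is nonzero. An unchallenged
iteration takes a fixed number of moves, so the polling times are known in advance.
Finitely many conjuncts $\X^i\delta'$ that prescribe this stream therefore load any
given number. The number of streams does not depend on that number.
\end{proof}

\subsection{Three Unbounded Inductions}

\begin{prop}[Generation]\label{prop:gen}
If a finite tuple generates an infinite subalgebra of $\B$, then $\B$ has an
unbounded induction.
\end{prop}

\begin{proof}
Let $\Phi(S;\bar z,x)$ say that $x$ is an entry of $\bar z$, or is the value of a
basic operation at arguments $x_i$ that all satisfy $S(\bar z,x_i)$. For the
generating tuple $\bar z$, each stage contains finitely many $x$, and their union is
infinite.
\end{proof}

\begin{prop}[Size]\label{prop:size}
If $\B$ has arbitrarily large finite rooted quotients, then $\B$ has an unbounded
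induction.
\end{prop}

\begin{proof}
Since there are finitely many connectives, the following is a first-order formula:
\[
\Dep(t,c):=\bigvee_\theta\exists\bar u\,\bar v.\
\bar u,\bar v\text{ agree outside }c\ \wedge\ t\le\theta(\bar u)\oplus\theta(\bar v).
\]
It is preserved when $t$ decreases. For a surjection $h:\B\to A$ with $A$ finite, and
an atom $a$ of $A$, we have:
\begin{enumerate}
\item[(i)] If $\Dep(t,c)$ and $a\le h(t)$, then $a\to b$ for some atom $b\le h(c)$.
\item[(ii)] If $a\to b$ and $b\le h(c)$, then $\Dep(t,c)$ for some $t$ with
$a\le h(t)$.
\end{enumerate}
Item (i) is (\ref{eq:hybrid}). For (ii), lift the witnesses of $a\to b$ to tuples
$\bar u,\bar v$ in $\B$. Replace $v_i$ by $(v_i\wedge c)\vee(u_i\wedge\neg c)$, which
does not change its image, and take $t=\theta(\bar u)\oplus\theta(\bar v)$.

Rooted graphs with bounded out-degrees and bounded distances from a root have bounded
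size. So one of two cases occurs among the finite quotients of $\B$.

\emph{Out-degrees are unbounded.} Take
\[
\Phi(S;t,x):=\forall c.\ \bigl(c\le x\wedge\Dep(t,c)\bigr)\to S(t,x\wedge\neg c).
\]
By induction, $(t,x)\in S_n$ iff there are no pairwise disjoint $c_1,\dots,c_n\le x$
with $\Dep(t,c_i)$ for all $i$. Suppose that $a$ has distinct successors
$b_1,\dots,b_n$ in $A$. Lift them to pairwise disjoint $c_i\in\B$, obtain $t_i$ from
(ii), and put $t=\bigwedge_it_i$. Then $(t,1)\notin S_n$. On the other hand
$a\le h(t)$, so by (i) every $c$ with $\Dep(t,c)$ has $h(c)\ne0$. A disjoint family
of such elements is no larger than the number of atoms of $A$. Hence
$n<|(t,1)|<\infty$.

\emph{Finite distances are unbounded.} Take
\[
\Phi(S;t,c):=t\le c\ \vee\ \exists t'.\ \Dep(t,t')\wedge S(t',c).
\]
Suppose the distance from $a$ to $b$ in $A$ is $n$, and let $h(c)=b$. Applying (ii)
backwards along a path gives $t$ with $a\le h(t)$ and $(t,c)\in S_{n+1}$. If
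$(t,c)\in S_n$, then (i) would give a shorter path. Hence $|(t,c)|=n+1$.
\end{proof}

\begin{prop}[Branching]\label{prop:branch}
If $L$ is not linear, then $\F_L$ has an unbounded induction.
\end{prop}

\begin{proof}
Let $A$ be a finite $L$-algebra with a root $r$ and with atoms $a,b$ neither of which
reaches the other. If $\theta,\bar u,\bar v$ witness an edge $d\to d'$, then the
polynomial
\[
x\mapsto d\wedge\bigl(\theta(\bar u)\oplus\theta(\bar u^x)\bigr),
\qquad u_i^x=u_i\oplus\bigl(x\wedge(u_i\oplus v_i)\bigr),
\]
sends $0$ to $0$ and $d'$ to $d$. Start with $x\mapsto x\wedge a$ and apply these
polynomials backwards along a path from $r$ to $a$. We obtain a term $T_a(x;\bar z)$
such that, when $\bar z$ lists the elements of $A$, its value is $r$ if $a\le x$ and
$0$ otherwise. Define $T_b$ likewise. Call the elements
$T_a(c;\bar z)\wedge T_b(c';\bar z)$ the \emph{$\bar z$-rectangles}, and take
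\[
\Phi(S;\bar z,x):=\ x=0\ \vee\ \exists x'cc'.\ S(\bar z,x')\ \wedge\
x=x'\vee\bigl(T_a(c;\bar z)\wedge T_b(c';\bar z)\bigr).
\]
Then $(\bar z,x)\in S_{n+1}$ iff $x$ is a join of at most $n$ $\bar z$-rectangles.

Let $G\le A^{n\times n}$ consist of the matrices $x$ such that $x_{ij}\wedge e_a$
depends only on $i$ and $x_{ij}\wedge e_b$ depends only on $j$. It is a subalgebra by
Proposition~\ref{prop:quot}, and it contains the constant matrices, which we use as
parameters. For $x\in G$, the matrix $T_a(x)$ is $r$ on a set of rows and $0$
elsewhere. Every set of rows occurs: the matrix that is $a$ on these rows and $0$
elsewhere lies in $G$, because $a\not\le e_b$. The same holds for $T_b$ and columns.
So the rectangles of $G$ are the matrices that are $r$ on a set $I\times J$ and $0$
elsewhere. The matrix that is $r$ on the diagonal and $0$ elsewhere is a join of $n$
of them, and of no fewer.

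Choose a surjection $\F_L\to G$, lift the parameters to $\bar z$, and lift the $n$
diagonal rectangles to $\bar z$-rectangles. Their join $x$ has
$|(\bar z,x)|=n+1$, since a shorter representation of $x$ would map to one in $G$.
\end{proof}

\begin{cor}\label{cor:neg}
If condition 3 of Theorem~\ref{thm:main} fails, then so do conditions 1 and 2, with
undecidability under the stated restrictions.
\end{cor}

\begin{proof}
By Proposition~\ref{prop:counter}, it suffices to derive condition 3 when $\F$ has no
unbounded induction. By the last three propositions, every $\F(m)$ is then finite,
the finite rooted $L$-algebras have bounded size, and $L$ is linear. As the signature
is finite, there are finitely many finite rooted $L$-algebras up to isomorphism. A
formula outside $L$ fails in some $\F(m)$, and hence in a rooted quotient of it. So
$L$ is the logic of the product of these finitely many algebras.
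\end{proof}

\section{$\omega$-Categoricity}\label{sec:cat}

In this section $L$ is tabular and linear, and all algebras are $L$-algebras. We use
two standard facts \cite{BS81} about the variety generated by a finite algebra $A_0$.
First, $\F(m)$ is the algebra of $m$-ary term functions of $A_0$, so it is finite and
computable. Second, by J\'onsson's lemma, which applies because $A_0$ has a lattice
reduct, every subdirectly irreducible member is a quotient of a subalgebra of $A_0$.
We may thus fix a finite list $\mathcal R$ of the rooted algebras and the trivial
algebra, up to isomorphism.

We shall single out the \emph{strong} finite subalgebras of $\F$. We show that
isomorphisms between them extend to automorphisms, and that every $k$-tuple lies in
one whose size is bounded in terms of $k$.

\subsection{Trees}

A \emph{step} is a surjection $\pi:C\to D$ with $C$ rooted whose kernel is the least
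nontrivial congruence of $C$. In other words, it deletes the cluster of roots. By
linearity, $D$ is rooted or trivial.

Let $Q$ be finite. Its \emph{nodes} are its clusters together with a \emph{base} $o$,
for which $e_o=0$. For a node $y$, put $A_y=Q|e_y$ and let $h_y:Q\to A_y$ be the
quotient map. If $z$ is a cluster then $A_z$ is rooted, so the clusters below $e_z$
form a chain. Removing $z$ from $e_z$ therefore leaves $e_y$ for a unique node $y$,
the \emph{parent} of $z$. We get a step $\pi_z:A_z\to A_y$ with $\pi_zh_z=h_y$. The
nodes form a tree, whose height is bounded in terms of $\mathcal R$. A family
$(x_y\in A_y)_y$ is \emph{compatible} if $\pi_z(x_z)=x_y$ whenever $z$ is a child of
$y$.

\begin{prop}[Tree representation]\label{prop:tree}\leavevmode
\begin{enumerate}
\item The map $x\mapsto(h_y(x))_y$ is an isomorphism from $Q$ onto the algebra of
compatible families.
\item Every surjection from $Q$ onto a rooted or trivial algebra is $\phi h_z$ for a
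unique node $z$ and an isomorphism $\phi$. If moreover $\pi\phi h_z=h_y$ for a step
$\pi$, then $z$ is a child of $y$ and $\pi\phi=\pi_z$.
\end{enumerate}
\end{prop}

\begin{proof}
The map is injective because $\bigvee_ye_y=1$. Let $(x_y)$ be compatible, with
$x_y\le e_y$. If $w$ is the nearest common ancestor of $y$ and $z$, then
$e_y\wedge e_z=e_w$, so $x_z\wedge e_y=x_w\le x_y$. Hence $\bigvee_zx_z$ maps to
$(x_y)$. The first sentence of item 2 follows from Proposition~\ref{prop:quot}. For
the second, $\pi\phi$ and $\pi_z$ have the same kernel, so $y$ is the parent of $z$.
Now cancel $h_z$ in $\pi\phi h_z=\pi_zh_z$.
\end{proof}

\subsection{Strong Maps}

\begin{defn}[Strong map]
Let $i:P\to Q$ be a homomorphism with $P$ finite. A \emph{lifting problem}
$(\pi,g,h)$ for $i$ consists of a surjection $\pi:C\to D$ of finite algebras and
homomorphisms $g:P\to C$ and $h:Q\to D$ with $\pi g=hi$. A \emph{solution} is a
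homomorphism $h':Q\to C$ with $\pi h'=h$ and $h'i=g$. The map $i$ is \emph{strong} if
every lifting problem has a solution. A finite subalgebra is strong if its inclusion
is.
\end{defn}

\begin{rem}\label{rem:strong}
Strong maps are closed under composition with each other and with isomorphisms. By
freeness, $\F(m)$ is strong in $\F$ and in every $\F(m+n)$. A strong map has a left
inverse, and so is injective: take $g=\mathrm{id}_P$ and $D$ trivial. Finally, if
$P\subseteq Q$ are both strong in $\F$, then $P$ is strong in $Q$. Indeed, extend $h$
to $\F$ along a retraction $\F\to Q$, solve, and restrict.
\end{rem}

\begin{prop}[Minimal problems]\label{prop:min}
If $i:P\to Q$ is not strong, then it has an unsolvable problem in which $h$ is
surjective, $\pi$ is a step, and no proper subalgebra of $C$ contains $g(P)$ and maps
onto $D$. In particular, strongness of maps between finite algebras is decidable.
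\end{prop}

\begin{proof}
Choose an unsolvable problem with $|C|$ least and, subject to this, $|D|$ greatest.
No proper subalgebra $C'$ of $C$ satisfies $g(P)\subseteq C'$ and
$h(Q)\subseteq\pi(C')$, since the problem for $C'\to\pi(C')$ would have a solution.
Applied to $C'=\pi^{-1}(h(Q))$, this shows that $h$ is onto.

Write $D=C|e$. Then $e\ne1$, as the problem is unsolvable. If there were a closed $e'$
with $e<e'<1$, we could lift $h$ first along $C|e'\to C|e$, which has a smaller
domain, and then along $C\to C|e'$, which has a larger codomain. So $e$ is maximal
among the closed elements other than $1$. Its complement is therefore a single cluster
$z$, and $e\vee e_z=1$.

Suppose $e_z\ne1$. Then the induced problem for $C|e_z\to C|(e\wedge e_z)$ has a
solution $h''$. The map $x\mapsto h(x)\vee h''(x)$ induces $h$ in $C|e$ and $h''$ in
$C|e_z$. Since $C$ embeds in $C|e\times C|e_z$, this map is a homomorphism and solves
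the original problem, a contradiction. So $e_z=1$ and $\pi$ is a step.

For the last claim, only problems with $C,D\in\mathcal R$ need to be checked.
\end{proof}

\begin{prop}[Extension]\label{prop:ext}
Let $i:P\to Q$ and $j:P\to\F(m)$ be strong, with $Q$ finite. For all $n$ above a
threshold computable from $|Q|$, there is a strong $\sigma:Q\to\F(m+n)$ with
$\sigma i=j$.
\end{prop}

\begin{proof}
Let $c$ bound the number of subalgebras and the number of automorphisms of each member
of $\mathcal R$. Let $N$ bound the number of pairs consisting of a step $C\to D$ in
$\mathcal R$ and a map $Q\to C$. Take $n$ with $2^n\ge c(N+1)$.

Work in the tree of $\F(m+n)$. Starting from the trivial map at the base, we define
homomorphisms $\sigma_y:Q\to A_y$ such that
\begin{equation}\label{eq:inv}
\sigma_yi=h_yj,\qquad\pi_z\sigma_z=\sigma_y\ \text{ for each child $z$ of $y$.}
\end{equation}
Suppose $\sigma_y$ is defined. A \emph{task} at $y$ is a step $\pi:C\to A_y$ with
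$C\in\mathcal R$, together with a homomorphism $g:Q\to C$ such that $\pi g=\sigma_y$.
There are at most $N$ tasks. We shall devote one child of $y$ to each.

Fix a task. Since $j$ is strong, there is $h_0:\F(m)\to C$ with $h_0j=gi$ and
$\pi h_0=h_y|_{\F(m)}$. Each fibre of $\pi$ has $\kappa=|C|/|A_y|\ge2$ elements. So
$h_0$ has $\kappa^n$ extensions $h':\F(m+n)\to C$ with $\pi h'=h_y$, one for each
choice of values for the new variables. The image of such an $h'$ maps onto $A_y$. A
proper subalgebra of $C$ that maps onto $A_y$ has at most $|C|/2$ elements, so it
meets each fibre in at most $\kappa/2$ elements. The number of surjective $h'$ is
therefore at least
\[
\kappa^n-c(\kappa/2)^n\ \ge\ 2^n-c\ \ge\ cN .
\]
By Proposition~\ref{prop:tree}, each of them is $\phi h_z$ with $z$ a child of $y$
and $\pi\phi=\pi_z$. Each child arises at most $c$ times, so at least $N$ children
arise.

We can thus choose one $h'=\phi h_z$ for each task, with distinct tasks using distinct
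children. Put $\sigma_z=\phi^{-1}g$. Then $\sigma_zi=\phi^{-1}h'j=h_zj$ and
$\pi_z\sigma_z=\pi g=\sigma_y$. For each remaining child $z$, let $\sigma_z$ solve
the lifting problem $(\pi_z,h_zj,\sigma_y)$ for $i$. This maintains (\ref{eq:inv}).

By Proposition~\ref{prop:tree}, the $\sigma_y$ combine into $\sigma:Q\to\F(m+n)$ with
$h_y\sigma=\sigma_y$ and $\sigma i=j$. To see that $\sigma$ is strong, consider a
problem $(\pi,g,h)$ as in Proposition~\ref{prop:min}. Up to isomorphism, $h=h_y$ for a
node $y$ and $(\pi,g)$ is a task at $y$. The map $h'$ chosen for this task satisfies
$\pi h'=h_y$ and $h'\sigma=\phi\sigma_z=g$, so it is a solution.
\end{proof}

\begin{prop}[Small strong subalgebras]\label{prop:small}
There is a computable $f$ such that every $k$-tuple $\bar a$ in a finite algebra $Q$
lies in a strong subalgebra of $Q$ with at most $f(k)$ elements.
\end{prop}

\begin{proof}
In the tree of $Q$, replace each $A_y$ by its copy in $\mathcal R$ and adjust the maps
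accordingly. Label $y$ by $(A_y,\pi_y,h_y(\bar a))$, omitting $\pi_y$ at the base.
Starting from the leaves, let the \emph{profile} of a node be its label together with
the set of profiles of its children. Let $q(y)$ be the sequence of profiles on the
path from the base to $y$. These sequences form a tree $T$ under the prefix order. As
the height is bounded, $|T|$ is computably bounded in terms of $k$. Each $t\in T$
inherits an algebra $A_t$ and, if it is not the base, a step $\pi_t$. Nodes with equal
profiles have the same profiles of children, so $q$ maps the children of $y$
\emph{onto} the children of $q(y)$.

Let $P$ be the set of $x\in Q$ such that $h_y(x)$ depends only on $q(y)$. It is a
subalgebra containing $\bar a$. By Proposition~\ref{prop:tree} it is isomorphic to the
algebra of compatible families over $T$, so its size is computably bounded. Let
$\rho_t:P\to A_t$ be the projections, so that $h_y|_P=\rho_{q(y)}$. We note three
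facts.
\begin{enumerate}
\item[(i)] Each $\rho_t$ is onto. A value at $t$ determines values at its ancestors,
and these can be lifted along steps to all other nodes.
\item[(ii)] Distinct nodes $t,t'$ give distinct kernels. We may assume that $t'$ is
outside the subtree of $t$. Put $0$ outside that subtree and a nonzero element of
$\pi_t^{-1}(0)$ at $t$, and lift to the rest of the subtree.
\item[(iii)] Every surjection $g$ from $P$ onto a rooted algebra is $\phi\rho_t$ for a
node $t$ and an isomorphism $\phi$. Indeed, $\ker g$ corresponds to $e_a$ for an atom
$a$ of $P$. The closed elements corresponding to the kernels of the $\rho_t$ have join
$1$, so one of them lies above $a$, and hence above $e_a$. Thus $g$ factors through
some $\rho_t$. By linearity, the quotient maps of $A_t$ are, up to isomorphism, the
maps to $A_t$ itself and to its ancestors.
\end{enumerate}

Suppose $P$ is not strong, and take an unsolvable problem $(\pi,g,h)$ as in
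Proposition~\ref{prop:min}. We may assume $h=h_y$. Then $\pi g=\rho_{q(y)}$ is onto by
(i), so $g$ is onto by minimality. By (iii), $g=\phi\rho_t$. The steps $\pi\phi$ and
$\pi_t$ have the same kernel, so by (ii) the parent of $t$ is $q(y)$. Cancelling
$\rho_t$ in $\pi\phi\rho_t=\pi_t\rho_t$ gives $\pi\phi=\pi_t$. Choose a child $z$ of
$y$ with $q(z)=t$. Then $\phi h_z$ restricts to $g$ on $P$, and
$\pi\phi h_z=\pi_zh_z=h_y$. So the problem has a solution, a contradiction.
\end{proof}

\subsection{Orbits}

\begin{prop}[Homogeneity]\label{prop:hom}
Every isomorphism $\alpha:P\to P'$ between strong subalgebras of $\F$ extends to an
automorphism of $\F$.
\end{prop}

\begin{proof}
Take any $m$ with $P,P'\subseteq\F(m)$. By Remark~\ref{rem:strong}, the inclusion of
$P$ and the map $\alpha$ are strong maps $P\to\F(m)$. By Proposition~\ref{prop:ext},
$\alpha$ extends to a strong map $\F(m)\to\F(m+n)$. This is an isomorphism from
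$\F(m)$ onto a strong subalgebra of $\F$. Apply the same argument to its inverse, and
continue back and forth with increasing $m$. The union is an automorphism.
\end{proof}

\begin{thm}\label{thm:pos}
If $L$ is tabular and linear, then $\F_L$ is $\omega$-categorical and satisfies the
three conditions of Theorem~\ref{thm:asor}.
\end{thm}

\begin{proof}
Every $k$-tuple $\bar a$ lies in some $\F(m)$. By Proposition~\ref{prop:small}, it
lies in a strong subalgebra $P$ of $\F$ with $|P|\le f(k)$. By
Proposition~\ref{prop:hom}, the isomorphism type of $(P,\bar a)$ determines the orbit
of $\bar a$. So there are finitely many orbits of $k$-tuples.

For effectiveness we prove the following.
\begin{quote}
$(*)$ From $m$ and $k$ one can compute $m^*\ge m$ such that every $k$-tuple $\bar b$
is moved into $\F(m^*)$ by some automorphism that fixes $\F(m)$ pointwise.
\end{quote}
Take a strong subalgebra $Q$ of $\F$ that contains $p_1,\dots,p_m,\bar b$ and has at
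most $f(m+k)$ elements. Then $\F(m)$ is strong in $Q$. Proposition~\ref{prop:ext}
gives a strong map $Q\to\F(m+n)$ that is the identity on $\F(m)$, with $n$ computable
from $f(m+k)$. It extends to an automorphism, which proves $(*)$.

By $(*)$, if $\exists x.\psi(\bar a,x)$ holds with $\bar a$ in $\F(m)$, then it has a
witness in the finite set $\F(m^*)$. Recursion on formulas gives condition 1. Taking
$m=0$ in $(*)$ gives condition 3.

For condition 2, let $\bar a,\bar b$ lie in $\F(m)$, and compute $m^*$ for $k=m$. We
claim that $\bar a$ and $\bar b$ share an orbit iff some strong map
$\F(m)\to\F(m^*)$ sends $\bar a$ to $\bar b$. This is decidable by
Proposition~\ref{prop:min}. Any such map extends to an automorphism. Conversely, let
an automorphism $\alpha$ send $\bar a$ to $\bar b$, and let $\beta$ be given by $(*)$
for $\alpha(p_1),\dots,\alpha(p_m)$. Then $\beta\alpha$ sends $\bar a$ to $\bar b$,
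and it restricts to a strong map $\F(m)\to\F(m^*)$ by Remark~\ref{rem:strong}.
\end{proof}

Theorem~\ref{thm:main} now follows from Corollary~\ref{cor:neg},
Theorem~\ref{thm:pos} and Theorem~\ref{thm:asor}.

\section{Applications}

The modal logics K, KD45, S4, S5 and GL are not tabular, and neither are LTL and
LTL+P (with validity at all positions). Realizability over their LTAs with all
connectives is therefore undecidable. For tabular normal modal logics the criterion
can be read off the frames.

\begin{cor}\label{cor:frames}
Let $L$ be the normal modal logic, with finitely many modalities, of a finite Kripke
frame $W$. Then $\oc(\F_L)$ realizability is decidable iff, of any two points of $W$
that are reachable from a common point, one reaches the other. Reachability refers to
the union of the accessibility relations.
\end{cor}

\begin{proof}
If the condition fails, a point-generated subframe shows that $L$ is not linear.
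Conversely, by J\'onsson's lemma every finite rooted $L$-algebra is the algebra of a
generated subframe of a bounded morphic image of $W$. Both constructions preserve the
condition, so $L$ is linear.
\end{proof}

Thus the logic of an $n$-point cluster gives a decidable problem for every $n$,
although S5 does not. The frame in which one point sees two incomparable points gives
an undecidable problem. For fixed $n$, LTL+P on traces of length at most $n$ gives a
decidable one. Its frame is a disjoint union of paths, each of which is a cluster
under $\X$ and $\mathsf Y$, and $\mathsf U,\mathsf S$ are definable by unfolding. So a
specification may apply every temporal connective to commands that speak about a fixed
bounded horizon.

For commands about infinite traces one might hope to allow just one weak connective,
such as ``infinitely often''. For future-time LTL this is impossible. Let
$\B_{\mathrm{LTL}}$ be the Boolean algebra of future-time LTL formulas in
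$p_1,p_2,\dots$, modulo equivalence on infinite words. Each such formula
$\theta(p_1,\dots,p_r)$ acts on it by substitution.

\begin{thm}[No temporal connective]\label{thm:ltl}
Let $\theta$ be a future-time LTL formula. Then $\oc(\B_{\mathrm{LTL}},\theta)$
realizability is decidable iff $\theta$ is equivalent to a propositional formula.
\end{thm}

\begin{proof}
If $\theta$ is propositional, the structure is the countable atomless Boolean algebra
with a term operation added, and Theorem~\ref{thm:main} for classical logic applies.
Assume that it is not.

For $K,d\ge1$, let $A_{K,d}$ be the algebra of subsets of $\mathbb N$ that have period
$d$ from position $K$ on. A tuple of such sets is a word, and $\theta$ sends it to the
set of positions where $\theta$ holds. The atoms are $\{0\},\dots,\{K-1\}$ and $d$
residue classes. Evaluating formulas on a word whose variables enumerate $A_{K,d}$
shows that it is a quotient of $(\B_{\mathrm{LTL}},\theta)$. By
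Propositions~\ref{prop:quot}, \ref{prop:counter} and \ref{prop:size}, it suffices to
make $\{0\}$ reach arbitrarily many atoms. Write $\theta[w]$ for the truth value of
$\theta$ at position $0$ of the word $w$.

Suppose first that $\theta[ubw]\ne\theta[ub'w]$ for a finite word $u$ of length
$j\ge1$, letters $b,b'$, and an infinite word $w$. The set of such $w$ is
$\omega$-regular, so we may assume that both words have period $d$ from some $K_0>j$
on. Let $K=K_0+nj$. Prefixing both words with the same $i\le nj$ letters witnesses
$\{i\}\to\{i+j\}$ in $A_{K,d}$. So $\{0\}$ reaches $\{j\},\{2j\},\dots,\{nj\}$.

Otherwise $\theta[\cdot]$ is unaffected by changing finitely many letters after the
first. Since LTL is aperiodic \cite{DG08}, there is $N$ with
$\theta[ab^Nw]=\theta[ab^{N+1}w]$ for all letters $a,b$ and all $w$. Given a word $v$,
let $w$ be $v$ without its first $N$ letters. Then
\begin{equation}\label{eq:shift}
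\theta[av]=\theta[ab^Nw]=\theta[ab^{N+1}w]=\theta[abv].
\end{equation}
As $\theta$ is not propositional, $\theta[av]\ne\theta[av']$ for some letter $a$ and
ultimately periodic $v,v'$. After finitely many changes, $v$ and $v'$ are periodic
with a common period $d$, which we may take arbitrarily large. Passing from $v$ to
$v'$ one residue class at a time, we may assume that they differ on a single class
modulo $d$. So in $A_{1,d}$ there is an edge from $\{0\}$ to one residue class.
Deleting the first letters of $v$ and $v'$ shifts that class by one and, by
(\ref{eq:shift}), preserves both truth values. Hence $\{0\}$ has an edge to each of
the $d$ classes.
\end{proof}

\section{Related Work}

The following works are the closest to our results or supply ideas that we use.
\begin{enumerate}
\item Synthesis over formulas: \cite{Asor26} proves Theorem~\ref{thm:asor} and
applies it to LTAs in the language of Boolean algebras. It does not consider further
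connectives. We know of no earlier classification of the connectives that can be
added, or of the varieties of expanded Boolean algebras whose free algebra of
countable rank is $\omega$-categorical.

\item Games over ordered data: realizability is undecidable for constraint LTL over
the integers \cite{BP22} and for register automata over the naturals \cite{EFK20}.
There too one player simulates a counter machine and the other catches errors. In
those domains the order provides the counters. In an LTA such as that of S5, finitely
generated subalgebras are finite, and the counters have to be found elsewhere. This is
the role of Propositions~\ref{prop:size} and \ref{prop:branch}.

\item Inductive definitions: stage comparison is due to Moschovakis \cite{Mos74}.
Having an unbounded induction corresponds to McColm's notion of proficiency, and it is
known that one can then do arithmetic on the stages, cf.\ \cite{BK21}.
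Proposition~\ref{prop:counter} is only a translation of this into realizability.

\item Finitely decidable varieties: Idziak \cite{Idz88,Idz89} showed that the finite
members of a finitely generated congruence distributive variety have a decidable
first-order theory iff the variety is congruence permutable and its subdirectly
irreducible members have linearly ordered congruences. The linearity condition, the
description of finite algebras by trees, and the use of incomparable congruences to
encode binary relations come from this line of work. It concerns the class of finite
algebras, whereas we need the orbits of a single infinite free algebra.

\item Boolean powers: Macintyre and Rosenstein \cite{MR76} give criteria for
$\omega$-categoricity of filtered Boolean powers. Mayr and Ru\v{s}kuc \cite{MR24}
apply them to finite simple non-abelian Mal'cev algebras, and identify certain such
powers with congruence classes of the free algebra of countable rank. This is the
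nearest precedent for Theorem~\ref{thm:pos}. In our terms simple algebras have a
single cluster, while Theorem~\ref{thm:pos} allows chains of clusters of any fixed
length. Our proof is a Fra\"iss\'e-style back-and-forth. Its use of lifting problems
and its count of surjective lifts are modelled on arguments of Iwasawa and Gasch\"utz
for profinite groups, cf.\ \cite{FJ08}.
\end{enumerate}

\section{Conclusion}

For classical propositional logics with finitely many additional connectives, closed
under substitution and replacement, realizability over the full Lindenbaum-Tarski
algebra is decidable exactly when the logic is tabular and linear. These are exactly
the cases in which the algebra is $\omega$-categorical, so on this class the method of
\cite{Asor26} covers every decidable case. For future-time LTL commands on infinite
traces, no LTL-definable connective can be added to the Boolean ones.

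Our lower bounds concern realizability. We have not determined when satisfiability or
the first-order theory of $\F_L$ is decidable, nor the exact complexity in the
decidable cases.

\begin{thebibliography}{99}

\bibitem{Asor26} O.~Asor. ocLTL: LTL realizability and synthesis modulo
$\omega$-categorical structures. arXiv preprint, May 2026.

\bibitem{BP22} A.~Bhaskar and M.~Praveen. Realizability problem for constraint LTL.
arXiv:2207.06708, 2022.

\bibitem{BK21} S.~Bhaskar and A.~Kruckman. Tameness in least fixed-point logic and
McColm's conjecture. \emph{Logical Methods in Computer Science} 17(1), 2021.

\bibitem{BS81} S.~Burris and H.~P.~Sankappanavar. \emph{A Course in Universal
Algebra}. Springer, 1981.

\bibitem{DG08} V.~Diekert and P.~Gastin. First-order definable languages. In
\emph{Logic and Automata: History and Perspectives}. Amsterdam University Press, 2008.

\bibitem{EFK20} L.~Exibard, E.~Filiot and A.~Khalimov. Church synthesis on register
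automata over linearly ordered data domains. arXiv:2004.12141, 2020.

\bibitem{FJ08} M.~D.~Fried and M.~Jarden. \emph{Field Arithmetic}, 3rd edition.
Springer, 2008.

\bibitem{Hodges93} W.~Hodges. \emph{Model Theory}. Cambridge University Press, 1993.

\bibitem{Idz88} P.~M.~Idziak. Reduced sub-powers and the decision problem for finite
algebras in arithmetical varieties. \emph{Algebra Universalis} 25, 1988.

\bibitem{Idz89} P.~M.~Idziak. Varieties with decidable finite algebras I: Linearity,
and II: Permutability. \emph{Algebra Universalis} 26, 1989.

\bibitem{MR76} A.~Macintyre and J.~G.~Rosenstein. $\aleph_0$-categoricity for rings
without nilpotent elements and for Boolean structures. \emph{Journal of Algebra} 43,
1976.

\bibitem{MR24} P.~Mayr and N.~Ru\v{s}kuc. Filtered Boolean powers of finite simple
non-abelian Mal'cev algebras. arXiv:2404.17322, 2024.

\bibitem{Minsky67} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}.
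Prentice-Hall, 1967.

\bibitem{Mos74} Y.~N.~Moschovakis. \emph{Elementary Induction on Abstract
Structures}. North-Holland, 1974.

\end{thebibliography}
\end{document}
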